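# Regularized total least squares by a single quadratic eigenvalue problem of minimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Regularized Total Least Squares problem, with an $m\times n$ matrix and the constraint $\|Lx\|_2=\delta$, is usually solved by a sequence of eigenvalue problems of order about $n$. This paper determines exactly how large an eigenvalue problem must be to make the iteration unnecessary. Let $m\ge n\ge3$ and $p=\operatorname{rank}L\ge2$. Let $D$ be $p(n-p+1)$ plus the number of pairs of unequal nonzero singular values of $L$. For almost all data, the optimal value is the smallest real eigenvalue of one quadratic eigenvalue problem of order $D$, and the solution follows by rational operations. Conversely, for almost all data, no finite sequence of arithmetic operations and eigenvalue problems with fewer than $2D$ eigenvalues yields the solution. For rational $L,\delta$ and integer data outside a set of density zero, such sequences need $\Omega(\log\log(1/\varepsilon))$ steps to reach accuracy $\varepsilon$. For the $(n-1)\times n$ first difference matrix, $D=n(n+1)/2-1$.

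*AMS subject classification:* 65F20, 65F15, 15A22, 12F10.

*Key words:* Quadratic eigenvalue problem, regularization, Total Least Squares, Galois group.

## 1 Introduction

In the Total Least Squares (TLS) approach to a linear system

$$Ax\approx b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m,\quad m\ge n,$$

both $A$ and $b$ are corrected by the smallest perturbation that makes the system compatible. One singular value decomposition (SVD) delivers the solution [9]. When $A$ comes from an ill-posed problem, this solution is dominated by noise, and a bound $\|Lx\|_2\le\delta$ is added [8]. When the bound is active, the result is the Regularized Total Least Squares (RTLS) problem

$$t^*=\inf_x\ f(x):=\frac{\|Ax-b\|_2^2}{1+\|x\|_2^2}\quad\text{subject to }\|Lx\|_2=\delta. \tag{1.1}$$

In ordinary least squares, the same constraint is handled by one quadratic eigenvalue problem (QEP) of order $n$ [7]. This idea has become a standard tool for trust-region subproblems [1]. Sima, Van Huffel and Golub [21] carried it over to (1.1) with the RTLSQEP method, which solves such a QEP repeatedly. They motivate the iteration by stating, without proof, that neither SVD techniques nor a single QEP can be sufficient. Later work supplied global convergence theory and further solvers [3], [4], [12], [18], all of them iterative.

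This paper decides, for every regularization matrix, whether the iteration can be avoided. Let $\kappa_1,\dots,\kappa_p$ be the nonzero eigenvalues of $L^TL$, let $q=n-p$, and define

$$D=p(q+1)+\#\{(i,j):\ i<j,\ \kappa_i\ne\kappa_j\}. \tag{1.2}$$

For $n\ge3$, $p\ge2$ and any $\delta>0$, the following is proved.

1. *One QEP is enough.* For almost all $(A,b)$, $t^*$ is the smallest real eigenvalue of an explicit QEP, whose eigenvector gives the solution. The order can be reduced to $D$ (Theorems 3.2 and 4.7).
2. *Nothing smaller is enough.* For almost all $(A,b)$, the solution cannot be obtained from arithmetic and any finite number of eigenvalue problems with fewer than $2D$ eigenvalues each, even if these are chosen adaptively (Theorem 4.9).
3. *Convergence has a speed limit.* For rational $L,\delta$ and integer data outside a set of density zero, methods restricted to these smaller problems need $\Omega(\log\log(1/\varepsilon))$ steps for accuracy $\varepsilon$ (Theorem 4.11).

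"Almost all" refers to Lebesgue measure. Statements 1 and 2 therefore hold with probability one when Gaussian noise is added to any exact system. Table 1.1 lists common cases. In the tests of [21] with $n=20$, each QEP has 40 eigenvalues, whereas an exact method needs 418.

Table 1.1: Least order of a QEP that solves RTLS.

| $L$ | $D$ | $n=20$ |
|---|---|---|
| identity | $n$ | 20 |
| first differences, $(n-1)\times n$ | $n(n+1)/2-1$ | 209 |
| first differences, $n\times n$ invertible | $n(n+1)/2$ | 210 |

Section 2 fixes the formulation and reviews related work. The QEP is constructed in Section 3. Section 4 counts the stationary points, determines their Galois group and derives the lower bounds.

## 2 Problem formulations

Throughout, $L\ne0$ and $\delta>0$ are fixed. Transposition of complex vectors never includes conjugation.

### 2.1 Homogeneous formulation

Put

$$M=(A\ b)^T(A\ b),\qquad N=\begin{pmatrix}L^TL&0\\0&-\delta^2\end{pmatrix},\qquad S(t,\theta)=M-tI+\theta N.$$

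For $z=(x^T\ {-1})^T$ one has $f(x)=z^TMz/z^Tz$, and the constraint reads $z^TNz=0$. A real solution of $z^TNz=0$ with last entry zero lies in $\operatorname{Null}(N)$, and its direction is a limit of feasible directions. Hence

$$t^*=\min\{z^TMz:\ z\in\mathbb R^{n+1},\ z^Tz=1,\ z^TNz=0\}.$$

Finsler's lemma, in its semidefinite form [15], states that if $N$ is indefinite and $z^THz\ge0$ whenever $z^TNz=0$, then $H+\theta N\succeq0$ for some real $\theta$. Thus there is a $\theta^*$ with

$$S(t^*,\theta^*)\succeq0. \tag{2.1}$$

Every minimizer, together with $(t^*,\theta^*)$, then solves

$$S(t,\theta)z=0,\qquad z^TNz=0. \tag{2.2}$$

A complex solution $([z],t,\theta)\in\mathbb P^n\times\mathbb C^2$ of (2.2) is called a *stationary point*, and $t$ is its *value*. Its multiplicity is its multiplicity as a solution of this square system.

The data are in the *easy case* if $A^TA-t^*I+\theta^*L^TL$ is positive definite. Then (1.1) has a unique solution $x^*$, and $z^*=(x^{*T}\ {-1})^T$ spans the null space of $S(t^*,\theta^*)$.

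Let $r=p+1$. After an orthogonal change of $x$ and a permutation of coordinates,

$$N=\begin{pmatrix}N_1&0\\0&0\end{pmatrix},\qquad N_1=\operatorname{diag}(\kappa_1,\dots,\kappa_p,-\delta^2),\qquad M=\begin{pmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{pmatrix}, \tag{2.3}$$

with $M_{22}$ of order $q$. These coordinates are used from now on. The entry $-1$ of $z^*$ is now in position $r$.

### 2.2 The discriminant

Let $g(t,\theta)=\det S(t,\theta)$ and $\chi(t)=\det(M_{22}-tI)$, with $\chi=1$ if $q=0$. If the null space of $S(t,\theta)$ is spanned by one vector $v$, the adjugate is $cvv^T$ with $c\neq0$, so

$$(\partial_tg,\ \partial_\theta g)=c\,(-v^Tv,\ v^TNv). \tag{2.4}$$

If the null space is larger, the adjugate vanishes and some null vector satisfies $z^TNz=0$. Hence $(t,\theta)$ belongs to a stationary point if and only if $g=\partial_\theta g=0$.

As a polynomial in $\theta$, $g$ has degree $r$ and leading coefficient $\chi(t)\det N_1$. If $\theta_i(t)$ are its roots, its discriminant is

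$$\Delta(t)=\big(\chi(t)\det N_1\big)^{2p}\prod_{i<j}\big(\theta_i(t)-\theta_j(t)\big)^2. \tag{2.5}$$

This is a polynomial in $t$ whose coefficients are obtained from $A,b,L,\delta$ by arithmetic alone. Every stationary value, and in particular $t^*$, is a root of $\Delta$.

### 2.3 Related work

System (2.2) is the two-dimensional eigenvalue problem studied by Lu, Su and Bai [14]. Parameter values at which a pencil has a double eigenvalue are computed in [11] and [16] from two-parameter eigenvalue problems. For a generic pencil of order $n+1$, their number is known to be $n(n+1)$. Two-parameter techniques also solve quadratic programs with two quadratic constraints, using matrices of order $O(n^2)$ [19]. The existence of *some* eigenvalue formulation of that order is therefore to be expected.

The construction in Section 3 adapts to an indefinite metric the commutator formula of Lax [13] for the discriminant of a symmetric matrix. Degrees of generic polynomial programs are given in [17]. Galois groups were used as obstructions in optimization by Bajaj [2], and the model in Section 4.3 is essentially the Galois width of Duff [6]. The method of establishing double transitivity and then finding a transposition is that of Harris [10].

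The contributions here are the QEP and its selection rule, the degree and Galois group for each *fixed* $L$, including singular $L$ and repeated singular values, and the resulting lower bounds.

## 3 A single quadratic eigenvalue problem for RTLS

### 3.1 RTLS algorithm

The eigenvalue parameter of the QEP is the objective value $t$. Its eigenvector contains a skew-symmetric matrix $Y$ of order $r$, which determines a symmetric matrix $X$.

ALGORITHM 3.1.

**formation** *Set up the QEP (3.2) if $q=0$, and the QEP (3.3) otherwise.*

**selection** *Find the smallest real $t$ for which it has a solution with $X\ne0$.*

**recovery** *Scale the last column of $X$, or of $\begin{pmatrix}X\\-W_2\end{pmatrix}$ if $q>0$, so that its $r$th entry is $-1$. The other entries form $x^*$, in the coordinates (2.3).*

### 3.2 Quadratic eigenvalue problem derivation

For $\chi(t)\ne0$, define

$$T(t)=N_1^{-1}\big(M_{11}-tI-M_{12}(M_{22}-tI)^{-1}M_{21}\big),\qquad \Phi_t(Z)=T(t)Z-ZT(t)^T.$$

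The eigenvalues of $T(t)$ are the numbers $-\theta_i(t)$. The map $\Phi_t$ sends skew-symmetric matrices to symmetric ones, and symmetric matrices to skew-symmetric ones. It does not change when a multiple of $I$ is added to $T(t)$. The equations to be solved are

$$X=\Phi_t(Y),\qquad \Phi_t(X)=0,\qquad Y^T=-Y. \tag{3.1}$$

**Case 1: $L$ of full column rank.** Here $T(t)=N^{-1}(M-tI)$. Hence $\Phi_t=\Psi_0-t\Psi_1$, where

$$\Psi_0(Z)=N^{-1}MZ-ZMN^{-1},\qquad \Psi_1(Z)=N^{-1}Z-ZN^{-1}.$$

System (3.1) becomes the following QEP of order $n(n+1)/2$:

$$\big(t^2\Psi_1^2-t(\Psi_0\Psi_1+\Psi_1\Psi_0)+\Psi_0^2\big)Y=0. \tag{3.2}$$

If the singular values of $L$ are distinct, this order equals $D$.

**Case 2: $L$ with a null space.** The inverse in $T(t)$ is removed by two auxiliary unknowns $W_1,W_2$ of size $q\times r$. Write

$$F_1=N_1^{-1}\big((M_{11}-tI)Y-M_{12}W_1\big),\qquad X=F_1+F_1^T,$$

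$$F_2=N_1^{-1}\big((M_{11}-tI)X-M_{12}W_2\big).$$

For $\chi(t)\ne0$, system (3.1) is equivalent to

$$F_2-F_2^T=0,\qquad (M_{22}-tI)W_1=M_{21}Y,\qquad (M_{22}-tI)W_2=M_{21}X. \tag{3.3}$$

This is a square linear system in $(Y,W_1,W_2)$ with coefficients of degree at most two in $t$. In both cases, the matrix polynomial is denoted by $Q(t)$.

### 3.3 Correctness of the method

LEMMA 3.1. *For every complex symmetric $M$, $\det Q(t)=c\,\chi(t)^2\Delta(t)$ with a constant $c\ne0$. Moreover, $\deg\Delta\le2D$.*

PROOF. Eliminating $W_1$ and $W_2$ contributes the factor $\chi(t)^{2r}$ and leaves the operator $\Phi_t^2$ on skew-symmetric matrices. If $T(t)$ has a basis of eigenvectors $v_i$, this operator has the eigenvectors $v_iv_j^T-v_jv_i^T$, $i<j$, with eigenvalues $(\theta_i-\theta_j)^2$. By continuity in $T$, its determinant is always $\prod_{i<j}(\theta_i-\theta_j)^2$. Comparison with (2.5) gives the first claim.

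Let $\nu_i$ be the diagonal entries of $N_1$. As $t\to\infty$, $T(t)=-tN_1^{-1}+O(1)$. By Gershgorin's theorem the roots can be numbered so that $\theta_i=t/\nu_i+O(1)$. Thus $\theta_i-\theta_j$ is $O(t)$, and it is bounded if $\nu_i=\nu_j$. There are $D-pq$ pairs with $\nu_i\ne\nu_j$, and $\chi^{2p}$ has degree $2pq$. Therefore $\Delta(t)=O(t^{2D})$. □

THEOREM 3.2. *In the easy case, Algorithm 3.1 returns $t^*$ and $x^*$.*

PROOF. In the easy case $M_{22}-t^*I\succ0$, so the QEP is equivalent to (3.1) for all real $t\le t^*$. Let $H$ be the Schur complement of $M_{22}-tI$ in $S(t,\theta^*)$. In the definition of $\Phi_t$, the matrix $T(t)$ may be replaced by

$$T'=T(t)+\theta^*I=N_1^{-1}H.$$

If $t<t^*$, then $H\succ0$ by (2.1). Hence $T'$ is similar to a real symmetric matrix, and $\Phi_t$ is diagonalizable. So $\Phi_t^2(Y)=0$ forces $X=\Phi_t(Y)=0$.

Now let $t=t^*$. Then $H\succeq0$, and its null space is spanned by the vector $u$ of the first $r$ entries of $z^*$. Since $u^TN_1u=0$, the vector $N_1u$ lies in the range of $H$. There is thus a vector $y$ with $T'y=u$, while $T'u=0$. For $Y_0=yu^T-uy^T$ one finds

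$$\Phi_t(Y_0)=2uu^T\ne0,\qquad \Phi_t(uu^T)=0.$$

Hence $t^*$ is the value selected.

It remains to show that every solution at $t^*$ has $X$ proportional to $uu^T$. Write $H=R^TR$. The matrix $RN_1^{-1}R^T$ is real symmetric, so its minimal polynomial $\varphi$ has simple roots. Moreover, $T'\varphi(T')=0$. Therefore $u$ and $y$ can be completed to a basis by eigenvectors $v_3,\dots,v_r$ of $T'$ with nonzero eigenvalues.

The generalized null space of $\Phi_t$ is spanned by the four outer products of $u$ and $y$, and by those $v_iv_j^T$ for which $v_i$ and $v_j$ have the same eigenvalue. The latter are annihilated by $\Phi_t$. Every skew-symmetric element of this space is thus a multiple of $Y_0$ plus a null vector of $\Phi_t$. It follows that $X=c\,uu^T$.

Finally, the last $q$ entries of $z^*$ equal $-(M_{22}-t^*I)^{-1}M_{21}u$. Hence the matrix used in the recovery step is $c\,z^*u^T$. Its last column is $-cz^*$, and $c\neq0$. □

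## 4 Minimal size of the eigenvalue problem

### 4.1 The number of stationary points

In this subsection and the next, $N$ is fixed and $M$ ranges over the space $\mathcal S$ of complex symmetric matrices of order $n+1$.

For an eigenvalue $\nu$ of $N$, let $M_\nu$ be the principal submatrix of $M$ on the coordinates where $N$ has the entry $\nu$. Its eigenvectors are padded with zeros. Let $\mathcal O$ be the set of $M$ such that, for each $\nu$, every eigenvector $v$ of $M_\nu$ satisfies

$$v^Tv\ne0\quad\text{if }\nu\ne0,\qquad\qquad (Mv)^TN^+(Mv)\ne0\quad\text{if }\nu=0. \tag{4.1}$$

Here $N^+$ is the pseudoinverse. Failure of (4.1) is a closed algebraic condition on $(M,[v])$, and $[v]$ ranges over a projective space. So $\mathcal O$ is Zariski open, and hence connected. Let $\mathcal X$ be the set of all $(M,[z],t,\theta)$ satisfying (2.2) with $M\in\mathcal O$.

LEMMA 4.1. *On $\mathcal X$, the vector $z$ is never an eigenvector of $N$. The set $\mathcal X$ is a complex manifold of dimension $\dim\mathcal S$, and the projection $\pi:\mathcal X\to\mathcal O$ is proper.*

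PROOF. If $Nz=\nu z$, then $Mz=(t-\nu\theta)z$ and $\nu z^Tz=0$. This violates (4.1), whether or not $\nu=0$.

In particular $Nz\ne0$, so $[z]$ is a smooth point of the quadric $z^TNz=0$, which has dimension $n-1$. For given $(z,t,\theta)$, the equation $S(t,\theta)z=0$ imposes $n+1$ independent affine conditions on $M$. The defining equations of $\mathcal X$ thus have a Jacobian of full rank, and the dimension is as stated.

For properness, take a sequence in $\mathcal X$ with $M_k\to M\in\mathcal O$ and $z_k\to z\ne0$. If $\theta_k$ is bounded, so is $t_k$. Suppose that $\theta_k\to\infty$. Dividing (2.2) by $\theta_k$ shows that $Nz=\nu z$ for some $\nu$. The rows of (2.2) belonging to $\nu$ show that $t_k-\nu\theta_k$ has a finite limit $\mu$, and that $z$ is an eigenvector of $M_\nu$.

If $\nu\ne0$, then $z^TNz=0$ gives $z^Tz=0$. If $\nu=0$, then $\theta_kNz_k\to-(M-\mu I)z$, and

$$0=\theta_k^2z_k^TNz_k=(\theta_kNz_k)^TN^+(\theta_kNz_k)\longrightarrow(Mz)^TN^+(Mz).$$

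Both conclusions contradict (4.1). □

Consequently, all $M\in\mathcal O$ with finitely many stationary points have the same number of them, counted with multiplicity. This number is the degree of $\pi$. It will be read off from a block diagonal matrix.

LEMMA 4.2. *Suppose that the null space of $S(t,\theta)$ is spanned by vectors $v,v'$ with disjoint supports, and that*

$$v^TNv\ne0,\qquad v'^TNv'\ne0,\qquad (v^Tv)(v'^TNv')\ne(v'^Tv')(v^TNv). \tag{4.2}$$

*Then exactly two stationary points belong to $(t,\theta)$. Both are simple and satisfy $z^Tz\ne0$.*

PROOF. The form $N$ is nondegenerate on the null space. It therefore has two isotropic directions $z,w$ there, and $z^TNw\ne0$. The last condition in (4.2) gives $z^Tz\ne0$. The linearization of (2.2) at $z$ is

$$S\dot z-\dot tz+\dot\theta Nz=0,\qquad z^TN\dot z=0.$$

Multiplication by $z^T$ gives $\dot t=0$, and multiplication by $w^T$ then gives $\dot\theta=0$. So $\dot z\in\operatorname{span}(z,w)$, and the second equation makes $\dot z$ a multiple of $z$. The point is thus simple. The same argument applies to $w$. □

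LEMMA 4.3. *Some real $M^\circ\in\mathcal O$ has exactly $2D$ stationary points. All are simple and satisfy $z^Tz\ne0$. In particular, $\pi$ has degree $2D$.*

PROOF. Let $\mathbf 1$ be the vector of $q$ ones, and take

$$M^\circ=\operatorname{diag}(a_1,\dots,a_p)\oplus G,\qquad G=\begin{pmatrix}0&\mathbf 1^T\\ \mathbf 1&\operatorname{diag}(1,\dots,q)\end{pmatrix},$$

with distinct real $a_i$. The eigenvectors in (4.1) are coordinate vectors, and the conditions hold. Let $N_G=\operatorname{diag}(-\delta^2,0,\dots,0)$ be the block of $N$ corresponding to $G$.

The $i$th scalar block of $S(t,\theta)$ vanishes on the line $\ell_i:\ t=a_i+\kappa_i\theta$. The last block is singular on a curve $\Gamma$.

Any null vector $v\neq0$ of the last block has a nonzero first entry. Otherwise the lower rows would allow only one nonzero entry, contradicting the first row. So this block has nullity at most one, and $v^TN_Gv\ne0$. It follows that stationary points occur only where at least two of $\ell_1,\dots,\ell_p,\Gamma$ meet.

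The lines $\ell_i$ and $\ell_j$ meet once if $\kappa_i\ne\kappa_j$, and otherwise not at all. On $\ell_i$, the last block equals

$$G-a_iI-\theta(\kappa_iI-N_G).$$

Since $\kappa_iI-N_G\succ0$, this pencil has $q+1$ real semisimple eigenvalues. They are distinct because the nullity is at most one. Its real eigenvectors satisfy $\kappa_iv^Tv>v^TN_Gv$.

Choose the $a_i$ successively, avoiding finitely many values each time, so that no point lies on three of the curves. There are then exactly $D$ intersection points, and (4.2) holds at each. Lemma 4.2 completes the proof. □

### 4.2 The Galois group

LEMMA 4.4. *If $p\ge2$, some $M^\dagger\in\mathcal O$ has finitely many stationary points, of which one is double and all others are simple.*

PROOF. An example is first built with only one or two of the $\kappa_i$. The remaining coordinates are then added one at a time.

*Initial example for $q\ge1$.* Let $N=\operatorname{diag}(\kappa_1,-\delta^2,0,\dots,0)$. The quadric is the union of the two hyperplanes

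$$H_\pm=\operatorname{span}(f_\pm)\oplus\operatorname{Null}(N),$$

where $f_\pm$ are unit vectors along $(\kappa_1^{-1/2},\pm\delta^{-1},0,\dots,0)^T$. For $z\in H_\pm$ outside $\operatorname{Null}(N)$, the vector $Nz$ is a nonzero normal to $H_\pm$. One equation in (2.2) therefore determines $\theta$. The others form the eigenvalue problem for the compression of $M$ to $H_\pm$.

As $f_+$ and $f_-$ are independent, $M$ can be chosen so that these compressions are

$$\begin{pmatrix}\alpha_\pm&u_\pm^T\\u_\pm&\operatorname{diag}(1,\dots,q)\end{pmatrix}$$

with arbitrary complex $\alpha_\pm$ and $u_\pm$. Condition (4.1) then says that $u_{+,j}u_{-,j}\ne0$ for all $j$. Under this condition, elimination of $z$ leaves the scalar equations

$$t-\alpha_\pm-\sum_{j=1}^q\frac{u_{\pm,j}^2}{t-j}=0.$$

By partial fractions, their numerators can be any monic polynomials of degree $q+1$ that do not vanish at $1,\dots,q$. Choose one numerator with exactly one double root, and all other roots of both numerators simple.

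*Initial example for $q=0$.* Let $N=\operatorname{diag}(\kappa_1,\kappa_2,-\delta^2)$. The quadric is a smooth conic. Parametrize it by binary quadratic forms $z(\sigma)$, $\sigma\in\mathbb P^1$. Then $\rho=z^Tz$ is a fixed nonzero binary quartic, while $P=z^TMz$ can be any binary quartic.

Test (2.2) against $z$, against $dz/d\sigma$, and against a vector not orthogonal to $Nz$. The first two tests give $P=t\rho$ and $P'=t\rho'$, and the third determines $\theta$. Suppose that $P$ and $\rho$ have no common zero. The stationary points are then the zeros of $(P/\rho)'$ in $\{\rho\ne0\}$, with the same multiplicities. Also $M\in\mathcal O$, since a vector violating (4.1) would give a common zero.

Take $P=l_0^3\,l$. Here $l_0$ is a linear form vanishing at a point $\sigma_0$ with $\rho(\sigma_0)\ne0$, and $l$ is a generic linear form. Then $P$ and $\rho$ have no common zero, and $\sigma_0$ is a double zero of $(P/\rho)'$. At any other point with $\rho\neq0$, the derivative $(P/\rho)'$ is a nonzero linear function of $l$. By Sard's theorem, its other zeros are simple for generic $l$.

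*Adding a coordinate.* Let $(M',N')$ be an example. Consider $M=M'\oplus(a)$ and $N=N'\oplus(\kappa)$ with $\kappa>0$. Let $\Gamma'$ be the curve $\det(M'-tI+\theta N')=0$, and let $E\subset\Gamma'$ be the finite set of points belonging to stationary points of $M'$.

On $\Gamma'\setminus E$, the null space is spanned by one vector $v$ with $v^TN'v\ne0$, so the curve is smooth there by (2.4). Choose $a$ different from the finitely many following numbers:

- the values of $t-\kappa\theta$ on $E$;
- the critical values of $t-\kappa\theta$ on $\Gamma'\setminus E$;
- the eigenvalues of $M'_\kappa$, if $\kappa$ is an eigenvalue of $N'$.

The last condition preserves (4.1). Off the line $t-\kappa\theta=a$, the new equation forces the new entry of $z$ to vanish. This gives the old stationary points with their old multiplicities.

New stationary points occur only where this line meets $\Gamma'$. These intersections are finite in number, lie outside $E$, and are transversal. By (2.4), transversality means $v^TN'v\ne\kappa v^Tv$. Lemma 4.2 shows that all new points are simple. □

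LEMMA 4.5. *Let $p\ge2$. Let $\mathcal Y$ consist of all $M\in\mathcal S$ together with two stationary points $([z],t,\theta)$ and $([w],t',\theta')$ such that*

$$[z]\ne[w],\qquad Nz\ne0,\qquad Nw\ne0,\qquad z^Tz\ne0. \tag{4.3}$$

*Then $\mathcal Y$ is irreducible, and $t-t'$ does not vanish identically on it.*

PROOF. Since $\operatorname{rank}N\ge3$, the quadric is irreducible. So is the set $\mathcal U$ of pairs of its points that satisfy (4.3).

For independent $z,w$, the equations $Mz=y_1$, $Mw=y_2$ have a symmetric solution exactly when $w^Ty_1=z^Ty_2$. The solutions then form an affine space of fixed dimension. Thus $\mathcal Y$ is an affine bundle over the hypersurface $\mathcal B\subset\mathcal U\times\mathbb C^4$ defined by

$$(t-t')\,z^Tw=(\theta-\theta')\,z^TNw. \tag{4.4}$$

Let $\mathcal U_0\subset\mathcal U$ be the set where $z^Tw=z^TNw=0$. Fix $z$. By (4.3), $z$ and $Nz$ are independent, and

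$$(Nz)^\perp=\operatorname{span}(z)\oplus\{z,Nz\}^\perp.$$

If the form $N$ vanished on $\{z,Nz\}^\perp$, it would vanish on this whole hyperplane. That is impossible for a form of rank at least three. Hence $\mathcal U_0$ has codimension at least two in $\mathcal U$.

Every component of $\mathcal B$ has dimension at least $\dim\mathcal U+3$. The part over $\mathcal U_0$ has dimension at most $\dim\mathcal U+2$, so it contains no component. The remaining part is a vector bundle of rank three over the irreducible set $\mathcal U\setminus\mathcal U_0$. Therefore $\mathcal B$ and $\mathcal Y$ are irreducible.

Finally, $z^TNw\ne0$ for some pair in $\mathcal U$, and (4.4) then allows $t\ne t'$. □

THEOREM 4.6. *Let $p\ge2$, and regard the entries of $M$ as indeterminates. Then $\Delta$ has degree $2D$ in $t$, and its Galois group over $\mathbb C(M)$ is the symmetric group $\mathfrak S_{2D}$.*

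PROOF. By Lemmas 4.1 and 4.3, there is a nonempty Zariski open set $\mathcal O'\subset\mathcal O$ over which $\pi$ is an unramified covering with $2D$ sheets, and over which always $z^Tz\neq0$. Different stationary points have different $[z]$, because $z$ and $Nz$ are independent.

The ordered pairs of different stationary points over $\mathcal O'$ thus form a nonempty Zariski open subset of $\mathcal Y$. By Lemma 4.5 this subset is connected, so the monodromy group of the covering is doubly transitive.

The locus $t=t'$ has dimension less than $\dim\mathcal Y=\dim\mathcal S$. After shrinking $\mathcal O'$, the $2D$ stationary values are therefore distinct. They are roots of $\Delta$. The polynomial $\Delta$ is not zero, since otherwise every $t$ with $\chi(t)\ne0$ would be a stationary value. By Lemma 3.1, $\Delta$ has degree $2D$ and no further roots. Its Galois group equals the monodromy group [10].

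Take a small ball around the matrix $M^\dagger$ of Lemma 4.4. By properness, its preimage consists of $2D-2$ pieces mapped bijectively and one connected manifold mapped with degree two. This last piece remains connected when the preimage of $\mathcal O\setminus\mathcal O'$ is removed. A path in it joining the two points of a fibre projects to a loop whose monodromy is a transposition. A doubly transitive group containing a transposition is the full symmetric group. □

### 4.3 Exact methods

THEOREM 4.7. *Let $m\ge n$ and $p\ge2$. The following holds for all real $(A,b)$ outside a proper algebraic set.*

(a) *The data are in the easy case, and $Q(t)$ is regular. Its finite eigenvalues are the $2D$ simple roots of $\Delta$ and the eigenvalues of $M_{22}$, the latter counted twice.*

(b) *The smallest real eigenvalue of $Q(t)$ is $t^*$, and every corresponding eigenvector gives $x^*$ by Algorithm 3.1.*

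(c) *The value $t^*$ is also the smallest real eigenvalue of a monic QEP of order $D$ formed from $A,b,L,\delta$ by arithmetic. The solution $x^*$ follows from $t^*$ by arithmetic.*

PROOF. Exclude the matrices $M$ that lie outside $\mathcal O$, those for which $\Delta$ does not have exactly $2D$ distinct roots, and those for which some $S(t,\theta)$ has nullity at least two. Symmetric matrices of nullity at least two have codimension three, so the last set has codimension at least one.

The Zariski closure of the excluded set is proper and invariant under $M\mapsto M+cI$. Since $m\ge n$, every real symmetric matrix has the form $(A\ b)^T(A\ b)+cI$. The excluded data therefore lie in a proper algebraic set.

For the remaining data, $S(t^*,\theta^*)$ has nullity one. By Lemma 4.1 its real null vector is not in $\operatorname{Null}(N)$, so its $r$th entry is nonzero. This is the easy case, and (a) follows from Lemma 3.1.

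For $t<t^*$, the matrix $T(t)$ is diagonalizable and its eigenspaces are one-dimensional. Its eigenvalues are thus distinct, and $\det Q(t)\ne0$. At $t^*$, the vectors $v_i$ in the proof of Theorem 3.2 have distinct eigenvalues for the same reason. Every solution $Y$ is then a multiple of $Y_0$. This proves (b).

For (c), scale $\Delta$ to the form $t^{2D}+\sum_{j<D}(c_j+d_jt)t^{2j}$. This is the determinant of $t^2I-C(t)$, where $C(t)$ is the companion matrix with last row $-(c_j+d_jt)_{j=0}^{D-1}$. The proof of Theorem 3.2, with the distinctness just noted, shows that $\theta^*$ is the only multiple root of $g(t^*,\cdot)$. It is found by the Euclidean algorithm, and $z^*$ then follows by Gaussian elimination. □

The converse requires a model of computation. For $s\ge2$, a *computation of degree $s$* extends a finite list of real starting numbers by finitely many steps. Each step appends one of the following:

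- the sum, difference, product or quotient of two earlier numbers;
- a complex root of a nonzero polynomial of degree at most $s$ whose coefficients are earlier numbers.

The steps may depend on the data in any way, so tests and branching are free. Real and imaginary parts are available by running the conjugate computation alongside.

The model covers regular linear and polynomial eigenvalue problems with at most $s$ finite eigenvalues, with eigenvectors obtained by elimination. For $s\ge2n$, it covers the SVD of $(A\ b)$, the usual factorizations, and any finite number of RTLSQEP iterations.

LEMMA 4.8. *Let a polynomial of degree $d\ge5$ over a field $K$ of characteristic zero have a Galois group containing the alternating group $\mathfrak A_d$. Then the same is true over the splitting field $K'$ of any polynomial over $K$ of degree less than $d$.*

PROOF. The group over $K'$ is a normal subgroup of the group over $K$, of index at most $[K':K]\le(d-1)!<d!/2$. It is therefore nontrivial. Every nontrivial normal subgroup of $\mathfrak A_d$ or $\mathfrak S_d$ contains $\mathfrak A_d$. □

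THEOREM 4.9. *Let $m\ge n\ge3$ and $p\ge2$. Fix a countable set of real constants that includes $\delta$ and the entries of $L$. For almost all $(A,b)$, no computation of degree $s<2D$ starting from these constants and the entries of $A,b$ produces $t^*$, or all entries of $x^*$.*

PROOF. Let $K_0$ be the field generated by the constants. Note that $D\ge n\ge3$, so $2D\ge6$ and $2D>n+1$.

First regard the entries of $A,b$ as indeterminates. The claim is that

$$\operatorname{Gal}\big(\Delta/K_0(A,b)\big)\supseteq\mathfrak A_{2D}. \tag{4.5}$$

Let $M'$ be a symmetric matrix of indeterminates. By Theorem 4.6, $\Delta(t;M')$ has the group $\mathfrak S_{2D}$ over $\mathbb C(M')$, hence also over $K_0(M')$.

Adjoin the $n+1$ eigenvalues of $M'$, and let $\lambda$ be one of them. Then adjoin the square roots needed to write $M'-\lambda I=R^TR$ with $R$ of size $n\times(n+1)$. By Lemma 4.8, the group of

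$$\Delta(t;R^TR)=\Delta(t+\lambda;M')$$

over the resulting field contains $\mathfrak A_{2D}$. Padded with zero rows, $R$ is a specialization of $(A\ b)$. The group of a separable specialization of full degree is a permutation subgroup of the generic group. This proves (4.5).

Since $K_0$ is countable, the entries of almost every real $(A,b)$ are algebraically independent over $K_0$. Then (4.5) holds for these data. All numbers produced by a computation of degree $s$ lie in a finite tower of splitting fields of polynomials of degree at most $s$. By Lemma 4.8, $\Delta$ is still irreducible over the top field. So this field does not contain the root $t^*$. It cannot contain all entries of $x^*$ either, because $t^*=f(x^*)$. □

COROLLARY 4.10. *Let $m\ge n\ge3$ and $L\ne0$. Problem (1.1) can be solved for almost all data by arithmetic and finitely many linear or quadratic eigenvalue problems of order at most $n$ if and only if $L^TL$ is a multiple of the identity or $\operatorname{rank}L=1$.*

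PROOF. If $L^TL$ is a multiple of the identity, then $D=n$ and Theorem 4.7(c) applies. This is the known case in which RTLS reduces to constrained least squares. If $\operatorname{rank}L=1$, the quadric is a pair of hyperplanes, and two symmetric eigenvalue problems of order $n$ suffice. In all other cases,

$$D-n=q(p-1)+\#\{i<j:\kappa_i\ne\kappa_j\}>0,$$

and Theorem 4.9 applies with $s=2n$. □

### 4.4 Iterative methods

A set of integer data has *density zero* if its proportion among the data with entries bounded by $B$ tends to zero as $B\to\infty$.

THEOREM 4.11. *Let $m\ge n\ge3$, $p\ge2$ and $2\le s<2D$, and let $L$ and $\delta$ be rational. The following holds for all integer $(A,b)$ outside a set of density zero. For each finite list of rational starting numbers there is a $c>0$ such that every number $y$ produced within $k$ steps of a computation of degree $s$ satisfies*

$$|y-t^*|\ge\exp\big(-c\,(2s)^k\big).$$

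*A bound of the same form holds for $\|x-x^*\|_2$ when a real vector $x$ is produced. Accuracy $\varepsilon$ thus requires*

$$k\ \ge\ \frac{\log\log(1/\varepsilon)}{\log(2s)}-O(1).$$

PROOF. By Hilbert's irreducibility theorem, the integer specializations at which a Galois group over $\mathbb Q(A,b)$ is not preserved form a thin set, and thin sets have density zero [20, Ch. 3]. Exclude these data and those excluded in Theorem 4.7. Then (4.5) and Lemma 4.8 give $y\ne t^*$.

Let $h$ be the absolute logarithmic Weil height [5, §1.5]. Let $h_k$ be the height of the projective point formed by $1$ and all numbers available after $k$ steps.

Appending a sum or difference increases this height by at most $\log2$. Appending a product or quotient at most doubles it. By Cauchy's root bound at each place, a root of a polynomial with available coefficients has height at most $h_k+\log2$. In all cases $h_{k+1}\le2h_k+\log2$, and so

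$$h_k\le2^k(h_0+\log2).$$

The nonzero algebraic number $y-t^*$ has degree at most $2Ds^k$ and height at most $h_k+h(t^*)+\log2$. Liouville's inequality states that $|\alpha|\ge\exp(-\deg(\alpha)\,h(\alpha))$ for algebraic $\alpha\ne0$ [5, §1.5]. This gives the first bound.

For the second, add the entries of $A,b$ to the starting list. Evaluating $f(x)$ takes a fixed number of further steps, and $f$ is Lipschitz continuous near $x^*$. □

REMARK 4.1. *The order $\log\log(1/\varepsilon)$ is attained by RTLSQEP. Its update of $f(x^k)$ is the Newton step for*

$$\psi(t)=\min\{\|Ax-b\|_2^2-t(1+\|x\|_2^2):\ \|Lx\|_2=\delta\}.$$

*In the easy case, the implicit function theorem shows that $\psi$ is analytic near $t^*$, with $\psi'(t^*)=-(1+\|x^*\|_2^2)$. Local convergence is therefore quadratic. For the data of Theorem 4.11, its asymptotic step count is optimal among computations of degree less than $2D$, up to a factor depending on $m$ and $n$.*

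### 4.5 Comparison with other eigenvalue solvers

With one ellipsoidal constraint, a quadratic function can be minimized through an eigenvalue problem of linear order [1]. The method of [19] for two constraints uses quadratic order. This increase is necessary.

COROLLARY 4.12. *For $n\ge3$, there is a rational quadratic form in $n+1$ variables whose minimum over the intersection of two rational ellipsoids is not produced from rational numbers by any computation of degree less than $n(n+1)$.*

PROOF. Take $L=\operatorname{diag}(1,\dots,n)$, $\delta=1$ and data as in Theorem 4.11, so that $2D=n(n+1)$. Choose a rational $\eta>0$ with $I\pm\eta N\succ0$, and an integer $c$ with $\eta(c-t^*)\ge|\theta^*|$. If $z^T(I\pm\eta N)z\le1$ for both signs, then (2.1) gives

$$z^T(M-cI)z\ \ge\ -(c-t^*)\big(z^Tz+\eta|z^TNz|\big)\ \ge\ t^*-c.$$

Equality holds at $z^*/\|z^*\|_2$, so the minimum is $t^*-c$. □

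REMARK 4.2. *In [7] and [21], the wanted eigenvalue is the rightmost one. Here, $t^*$ is extremal only among the real eigenvalues, and in general this cannot be improved.*

*To see this, let $m>n\geq3$ and $\kappa_1<\kappa_2$. In Lemma 4.3, the lines $\ell_1,\ell_2$ meet at $t=(\kappa_2a_1-\kappa_1a_2)/(\kappa_2-\kappa_1)$. For large $a_2$, this is less than $\lambda_{\min}(M^\circ)\le t^*$. A shift makes $M^\circ$ positive definite, and simple stationary points persist under perturbation. Hence, on an open set of data, $\Delta$ has a root with real part below $t^*$.*

*For almost all of these data, $\Delta$ is irreducible. Any regular matrix polynomial formed from them by arithmetic that has the eigenvalue $t^*$ then has this root as an eigenvalue too.*

## 5 Conclusions

For $m\ge n\ge3$, $\operatorname{rank}L\ge2$ and almost all data, RTLS can be solved exactly by one QEP of order $D$, and by no finite number of smaller ones. Order $n$ is sufficient only when $L^TL$ is a multiple of the identity or $L$ has rank one. For first difference matrices, the order is about $n^2/2$. The iteration in [21] is therefore unavoidable for a method that keeps its eigenvalue problems small.

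These results describe the structure of the problem and do not provide a faster solver. A dense solution of (3.2) costs $O(n^6)$ operations, and the iterative methods remain the practical choice. The lower bounds do not cover special families of data, such as Toeplitz matrices, or the penalized form of RTLS.
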